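# A SIMPLER PROOF OF A CORRECTED NULL EXPANSION FOR TESTS IN VARYING COEFFICIENT ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Park, Hwang, and Park (2011) stated a stochastic expansion for a statistic that tests the parametric form of a coefficient function. Their proof rests on a hierarchy of V-statistics. We replace it by one inequality for deleting a window of observations, together with the martingale central limit theorem. The published statement needs repair: two constants are incorrect, and examples show that neither its bandwidth conditions nor its moment conditions suffice. We assume geometric β-mixing, a nondegenerate design, and finite moments of all orders for the linear regressors and the error scale. We then prove the expansion, centered at exact bias and variance terms, for all the original bandwidths. The explicit centering, with corrected constants, follows under further design regularity and one further bandwidth condition. The predictors may depend on past errors.

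*Key words and phrases:* Efron–Stein inequality, local polynomial fitting, marginal integration, martingale central limit theorem, varying coefficient models.

## 1. Introduction

In the varying coefficient model of Hastie and Tibshirani (1993), each regression coefficient is an unknown function of another predictor. Yang et al. (2006) estimated these functions by marginal integration and tested whether one of them is constant. Park, Hwang, and Park (2011), hereafter PHP, treated a general parametric hypothesis. Their main result, Theorem 1, expands the test statistic under that hypothesis.

PHP develop the inverse of the local design matrix in a series whose length depends on the bandwidths. They then estimate the products of its terms by the theory of V-statistics for mixing sequences (Yoshihara (1993)). We know of no other proof.

Our proof uses three observations. First, deleting a few consecutive observations changes the estimator by almost the same amount as it changes a linear approximation. A single moment inequality therefore controls the whole nonlinear remainder. Second, the parametric fit is a linear projection up to a cubic error. Third, one of the two normal terms in the published expansion is always absorbed by the remainder. No series expansion, V-statistic projection, or joint limit theorem is needed.

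The published theorem is false as stated, so we prove a corrected version.

- Our Theorem 1 covers all the bandwidths of PHP. It uses exact centering and strengthens their moment condition on the predictors.
- Our Theorem 2 gives their explicit expansion, with two constants corrected, under additional design and bandwidth conditions.

We show that the moment and bandwidth conditions must both be strengthened. We do not show that our replacements are the weakest possible, and we do not treat local alternatives.

The deletion inequality is a mixing version of that of Efron and Stein (1981), whose moment forms for independent data are in Boucheron et al. (2005). Martingale proofs of such bounds under dependence are familiar; see Chazottes et al. (2007). Deletion of windows appears in Künsch (1989) and Jiang et al. (2026), and our leave-out calculations of means follow Bousquet and Elisseeff (2002). The martingale treatment of an integrated squared error is due to Hall (1984), and the least squares step is classical (Jennrich (1969)).

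Section 2 defines the statistic and Section 3 states the theorems. Section 4 gives the counterexamples. The assumptions and proofs are in Section 5.

## 2. The Test Statistic

Fix $d\ge2$ and $s\le d$. Write $X$ for the argument of $f_s$ and $U$ for the vector of the other $d-1$ arguments. The model is
$$Y_i=f_s(X_i)T_{i,s}+\sum_{j\ne s}f_j(U_{i,j})T_{i,j}+\sigma_i\epsilon_i,\qquad \sigma_i=\sigma(X_i,U_i,T_i).$$
We assume the null hypothesis $f_s=g(\cdot,\theta_0)$ throughout. Let $\psi,\varphi,\varphi_s,\varphi_{-s}$ be the densities of $(X,U,T)$, $(X,U)$, $X$, and $U$.

The bandwidths are $h$ and $\mathbf b=(b_j)_{j\ne s}$. Put $b=\max b_j$, $B=\prod b_j$, and $m=nhB$. Let $\mathbf q(y,t)=(t_s,yt_s,\dots,y^pt_s,t_{-s}^\top)^\top$. For $z=(x,u)$, define
$$k_i(z)=K\Big(\frac{X_i-x}h\Big)L\Big(\frac{U_i-u}{\mathbf b}\Big),\qquad \mathbf q_i=\mathbf q\Big(\frac{X_i-x}h,T_i\Big),$$
$$\hat M(z)=\frac1m\sum_ik_i\mathbf q_i\mathbf q_i^\top,\qquad M(z)=\iint K(y)\mathbf q(y,t)\mathbf q(y,t)^\top\psi(z,t)\,dy\,dt .$$
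The local polynomial estimate is $\hat\alpha(z)=\mathbf e_0^\top\hat M^{-1}m^{-1}\sum_ik_i\mathbf q_iY_i$, where $\mathbf e_0=(1,0,\dots,0)^\top$.

The weight functions $w_s$ and $w_{-s}$ have compact supports $\mathcal S$ and $\mathcal U$. Put $w_j=w_{-s}(U_j)/Ew_{-s}(U)$ and $\bar w=n^{-1}\sum w_j$. Let $\nu(dx)=w_s\varphi_s\,dx$, and let $\nu_n$ put mass $w_s(X_i)/n$ at each $X_i$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\nu)$, add a subscript $n$ for $L^2(\nu_n)$, and write $\|\cdot\|_\infty$ for the supremum norm. Then
$$\hat f_s(x)=\frac1{n\bar w}\sum_jw_j\hat\alpha(x,U_j),\qquad V_n=\min_{\theta\in\Theta}\|\hat f_s-g(\cdot,\theta)\|_n^2 .$$

Since $\hat f_s$ need not have moments, we define its bias and variance through a regularized error. Suppose $E|\epsilon|^{4+c}<\infty$, and put
$$\tau=n^{1/(4+c)},\qquad \bar\epsilon=E\epsilon1(|\epsilon|\le\tau),\qquad \zeta_i=\epsilon_i1(|\epsilon_i|\le\tau)-\bar\epsilon .$$
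Let $\Psi$ be a smooth, compactly supported function of a matrix $A$ that equals $\mathbf e_0^\top A^{-1}$ near $M(\mathcal S\times\mathcal U)$. Define
$$\rho_i(z)=T_{i,s}\Big\{f_s(X_i)-\sum_{l=0}^p\frac{f_s^{(l)}(x)}{l!}(X_i-x)^l\Big\}+\sum_{j\ne s}T_{i,j}\{f_j(U_{i,j})-f_j(u_j)\}+\bar\epsilon\sigma_i,$$
$$\hat S(z)=\frac1m\sum_ik_i\mathbf q_i(\sigma_i\zeta_i+\rho_i),\qquad e(x)=\frac1n\sum_jw_j\Psi(\hat M(x,U_j))\hat S(x,U_j).$$
We shall see that $\hat f_s-f_s=e/\bar w$ on $\mathcal S$ with probability tending to one. The bias and integrated variance are the nonrandom quantities
$$\mu_n(x)=Ee(x),\qquad v_n=E\|e-\mu_n\|_n^2 .$$

## 3. Asymptotic Null Distribution

Let $\pi=w_{-s}\varphi_{-s}/Ew_{-s}(U)$ and $K^*(y,t,z)=\varphi(z)\mathbf e_0^\top M(z)^{-1}\mathbf q(y,t)K(y)$. With $z=(x,u)$, put
$$\Sigma(x,v)=\iiint\frac{\pi(u)^2}{\varphi(z)^2}K^*(y,t,z)K^*(y-v,t,z)\,(\sigma^2\psi)(z,t)\,dy\,du\,dt,$$
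$$c_2=\int\Sigma(x,0)\,\nu(dx),\qquad \gamma=2\iint\Sigma(x,v)^2(w_s\varphi_s)(x)^2\,dv\,dx .$$
Let $P$ be the projection of $y^{p+1}$, in $L^2(K\,dy)$, onto the polynomials of degree at most $p$. Let $\dot g$ be the gradient of $g$ in $\theta$ at $\theta_0$. Let $\Pi^\perp$ be the projection in $L^2(\nu)$ onto the orthogonal complement of its components. Define
$$\kappa=\frac{P(0)}{(p+1)!}f_s^{(p+1)},\qquad c_1=\|\Pi^\perp\kappa\|^2,\qquad s_n^2=n^{-1}h^{-1/2},\qquad r_n=h^{2p+2}+s_n^2 .$$

**Theorem 1.** *Under assumptions* (C1)–(C5) *of Section* 5.1,
$$V_n=\|\Pi^\perp\mu_n\|^2+v_n+\gamma^{1/2}n^{-1}h^{-1/2}Z_n+o_p(\|\mu_n\|_\infty^2+s_n^2),$$
*where $Z_n$ is asymptotically $N(0,1)$.*

**Theorem 2.** *Assume* (C1)–(C7), *and let $q$ be the order of $L$. Suppose that, for some $a>0$,*
$$b^{2q}+n^a\Big(\frac{b+m^{-1/2}}{nh}+\frac{b^4}{m^2}\Big)=o(r_n).\tag{3.1}$$
*Then*
$$V_n=c_1h^{2p+2}+c_2n^{-1}h^{-1}+\gamma^{1/2}n^{-1}h^{-1/2}Z_n+o_p(r_n).\tag{3.2}$$
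*For any constant $\gamma_{22}\ge0$, one may add the term $\gamma_{22}^{1/2}n^{-1/2}h^{p+1}Z_n'$ on the right, where $Z_n'$ is $N(0,1)$ and uncorrelated with $Z_n$.*

With that term added, (3.2) is the expansion of PHP. The constant $c_2$ is theirs, but two others differ.

First, their integral for $\gamma_{11}$ lacks the factor $2w_s(x_s)^2$. To compare it with $\gamma$, expand $\Sigma^2$ and use $\int(k\star k)(k'\star k')=\int(k\star k')^2$, where $k\star k'(v)=\int k(y)k'(y+v)\,dy$. The omission is also visible directly: rescaling $w_s$ rescales $V_n$ but leaves their $\gamma_{11}$ unchanged.

Second, their $\kappa(x)$ equals ours multiplied by $E(w_1\mid X_1=x)$, as (5.12) below shows. This factor need not be one when $X$ and $U$ are dependent.

## 4. Two Counterexamples

The bandwidth condition (A9) of PHP requires $m^{-1/2}\log n=O(n^{-a})$ for some $a>0$, together with
$$nh^3\to\infty,\qquad h^{2p+1}/B\to0,\qquad (nh\log n)^{1/2}b^q\to0,\qquad b^{2q}/(hB)\to0 .$$
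For $p=1$ and $h=n^{-2/9}$, their theorem implies
$$V_n-c_2/(nh)=O_p(n^{-8/9}),\tag{4.1}$$
whatever the values of the other constants. We give two models that satisfy their assumptions (A1)–(A9) and violate (4.1).

In both, the data are i.i.d., $d=q=2$, $s=1$, $f_1=0$, and $g(x,\theta)=\theta\in[-1,1]$. The kernels are quartic and both weights are the indicator of $[-1/2,1/2]$. The variables $X,U,\chi_1,\chi_2,\epsilon$ are independent, and the last three are standard normal. The first two have a smooth, compactly supported density that is constant on $[-1,1]$.

**Example 1 (bandwidths).** Take $b=n^{-1/5}$, which satisfies (A9). Let $\sigma=1$, $f_2(u)=u$, and $T=(\chi_1,\chi_2+XU\chi_1)$. With $\omega=\int v^2L(v)\,dv$, direct calculation gives
$$\mathbf e_0^\top M^{-1}=\varphi^{-1}(1+x^2u^2,\,0,\,-xu),\qquad E\hat S=\varphi\,\omega b^2(x,\,0,\,2ux^2)^\top+O(b^2h).$$
Assumptions (C1)–(C7) hold, so (5.11) yields $\mu_n(x)=\omega b^2(x-x^3/12)+o(b^2)$. The leading function is not constant. By Theorem 1 and (5.10), $V_n-c_2/(nh)$ has exact order $b^4=n^{-4/5}$, contrary to (4.1).

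**Example 2 (moments).** Take $b=h/\log n$, $f_2=0$, $T=(\chi_1,\chi_2)$, and $\sigma=\exp(7t_1^2/30)$. The moment condition (A8) of PHP here requires $E(|T|\sigma)^{2+c'}<\infty$ for some $c'>0$. This holds for $c'<1/7$.

With probability tending to one, some index $i$ has $|X_i|,|U_i|\le1/4$ and $T_{i,1}^2\ge1.96\log n$. Then $\sigma_i^2\ge n^{0.91}$. The bound (5.3) does not involve $\sigma$. It shows that the coefficient of $Y_i$ in $\hat f_1(x)$ is a positive constant times $(nh)^{-1}K((X_i-x)/h)T_{i,1}\{1+o_p(1)\}$.

The coefficients of all the $Y_l$ are $O_p(n^a/(nh))$ uniformly, for each $a>0$. Hence the $\nu_n$-average of $\hat f_1$ has conditional variance $o_p(1)$ given the predictors. With probability tending to one, the constraint $|\theta|\le1$ is therefore inactive.

The unconstrained minimum is a quadratic polynomial in $\epsilon_i$. Its leading coefficient is at least a constant times $n^{0.91}/(n^2h)$, which is of larger order than $n^{-8/9}$. Condition on all the other variables. Since $\epsilon_i$ has a bounded density, $V_n$ falls in any prescribed interval of length $O(n^{-8/9})$ with probability tending to zero. Thus (4.1) fails.

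## 5. Technical Details

### 5.1. Assumptions

Let $\mathcal S^+$ and $\mathcal U^+$ be fixed closed $\varepsilon$-neighborhoods of $\mathcal S$ and $\mathcal U$. Write $\xi_i=(X_i,U_i,T_i,\epsilon_i)$ and $\Omega(z)=\int tt^\top\psi(z,t)\,dt$. Integrals in $t$ may be taken against any σ-finite measure, so an intercept is allowed.

**(C1)** The set $\Theta$ is compact, $\theta_0$ is an interior point, and $\|g(\cdot,\theta)-f_s\|>0$ for $\theta\ne\theta_0$. The function $g$ is twice differentiable in $\theta$, with derivatives continuous on $\mathcal S\times\Theta$. Also $\int\sup_\theta g^2\,d\nu<\infty$, and $\Gamma=\int\dot g\dot g^\top d\nu$ is invertible. The function $f_s$ has $p+1$ continuous derivatives on $\mathcal S^+$. The other $f_j$ have $q\ge2$ bounded derivatives.

**(C2)** The kernels are even, Lipschitz, compactly supported, and have integral one. We have $K\ge0$, and the moments of $L$ of degrees $1,\dots,q-1$ vanish. The weights are nonnegative and bounded, and $\varphi_s,\varphi_{-s}$ are bounded on their supports.

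**(C3)** The sequence $\{\xi_i\}$ is strictly stationary and geometrically β-mixing. Each $\epsilon_i$ is independent of $(\xi_1,\dots,\xi_{i-1},X_i,U_i,T_i)$, has mean zero and variance one, and satisfies $E|\epsilon_i|^{4+c}<\infty$ for some $c>0$.

**(C4)** On $\mathcal S^+\times\mathcal U^+$, $\Omega$ is Lipschitz, $\sigma^2\psi$ is continuous in $z$, $\sigma\le\tilde\sigma(t)$, and $\psi\le\tilde\varphi(t)$. Here $\int(1+|t|+\tilde\sigma)^r\tilde\varphi\,dt<\infty$ for every $r$. The matrix $M$ is invertible on $\mathcal S\times\mathcal U$, and $\gamma>0$.

**(C5)** We have $nh^3\to\infty$, and $\delta:=h+b+m^{-1/2}=O(n^{-a})$ for some $a>0$.

**(C6)** On $\mathcal S^+\times\mathcal U^+$, $\psi$ and $\sigma^2\psi$ are Lipschitz in $z$ with constant $\tilde\varphi(t)$, and the $u$-derivatives of $\Omega$ up to order $q-2$ are Lipschitz. Also $\int|\pi(u+v)-\pi(u)|\,du=O(|v|)$.

**(C7)** The vectors $(X_i,U_i,U_l)$, $l\ne i$, have uniformly bounded densities on $\mathcal S^+\times\mathcal U^+\times\mathcal U^+$.

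**Remark 1.** Condition (A9) implies (C5). Indeed, it bounds $m^{-1}$ and $b$ by negative powers of $n$, and gives $h^{2p+1}=o(b)$. PHP use without stating them the interiority of $\theta_0$, the invertibility of $M$, smoothness slightly beyond the supports, and the mixing of $\xi_i$. The substantive addition in Theorem 1 is the words "every $r$" in (C4). On the other hand, that theorem needs no joint densities of different observations. Conditions (C6) and (C7) are quantitative variants of their (A6)–(A8), with extra smoothness of $\Omega$ when $q>2$.

**Remark 2.** PHP suggest $h\sim n^{-2/(4p+5)}$ and $b_j=h^{(p+1)/q}/\log n$, with $p$ odd and $q>(p+1)(d-1)/(2p+1)$. For $q=2$, all these choices satisfy (3.1). The integer $(p+1)(d-1)/2$ is then at most $2p$, so $m\ge h^{-3/2}$ up to logarithms. Also $b\le h$ and $b^4=o(h^{2p+2})$. This covers the bandwidths in their simulations and data analysis.

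### 5.2. Proof of Theorem 1

We adapt a notation of Erdős, Knowles, and Yau (2013). Write $A\prec A'$ if $|A|\le\Lambda_nA'$, where $E\Lambda_n^r=O(n^a)$ for all $r,a>0$. The same $\Lambda_n$ must serve for all values of any indices or arguments.

Such bounds can be added and multiplied. They can also be made simultaneous over polynomially many indices, because $E\max\Lambda^r\le(\sum E\Lambda^{rk})^{1/k}$ for every $k\geq1$. Pointwise bounds below therefore become uniform by taking a grid. The functions concerned have Lipschitz constants $\prec n^C$, and nonnegative sums over boxes are handled by covering.

Let $\ell=\lceil\log^2n\rceil$, and define the windows
$$I_i=\{l:i\le l<i+\ell\},\qquad J_i=\{l:|l-i|<\ell\}.$$
A superscript $I$ means that the indices in the window $I$ are deleted from all sums, with normalizations unchanged. A quantity is *negligible* if it is smaller than every power of $n^{-1}$. The mixing coefficient $\beta(\ell)$ is negligible.

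By (C4), $|T_i|+\sigma_i\prec1$ for the observations with $(X_i,U_i)\in\mathcal S^+\times\mathcal U^+$. Every statistic below is bounded by a power of $n$ plus the maximum of these quantities. Truncating it at a large power of $n$ has a negligible effect on its moments, under any joint law with the same marginals. In Lemma 1 we may thus take all functions to be bounded by $n^C$.

We use two martingale inequalities. Let $1<r<\infty$, and let $E_i$ denote conditional expectations along a filtration. For martingale differences $d_i$ and arbitrary variables $A_i$,
$$\Big\|\sum d_i\Big\|_{L^r}\le C_r\Big\|\Big(\sum d_i^2\Big)^{1/2}\Big\|_{L^r},\qquad \Big\|\Big\{\sum(E_iA_i)^2\Big\}^{1/2}\Big\|_{L^r}\le C_r\Big\|\Big(\sum A_i^2\Big)^{1/2}\Big\|_{L^r}.$$
See Burkholder (1973) and Stein (1970, Chapter IV), respectively.

**Lemma 1.** *The following hold up to negligible errors.*

(a) *If $F_i$ does not involve the observations in $I_i$, then for $r\ge2$,*
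$$\|F-EF\|_{L^r}\le C_r\Big\|\Big\{\sum_i(F-F_i)^2\Big\}^{1/2}\Big\|_{L^r}.$$

(b) *If $\phi(\xi_i)\prec a_n$ with $a_n$ nonrandom, then $\sum_i\{\phi(\xi_i)-E\phi\}\prec(nE\phi^2)^{1/2}+a_n$.*

(c) *If $F$ does not involve the observations in $J_i\setminus\{i\}$, then $EF$ is unchanged when $\xi_i$ is replaced by a copy independent of the sample.*

**Proof.** Let $E_i$ condition on $\xi_1,\dots,\xi_i$. Let $\bar F_i$ be obtained from $F_i$ by integrating $\xi_{i+\ell},\dots,\xi_n$ against their joint law. It depends only on $\xi_1,\dots,\xi_{i-1}$.

The law of the past up to $i$ and the future from $i+\ell$ is within $\beta(\ell)$, in total variation, of the product law. Thus $E_iF_i-\bar F_i$ is negligible in $L^1$, and by boundedness in $L^r$. Up to a negligible term, therefore,
$$(E_i-E_{i-1})F=(E_i-E_{i-1})(F-F_i).$$
The two martingale inequalities give (a).

For (b), put $Q=\sum\phi(\xi_i)^2$. Part (a) bounds the $L^r$ norm of the centered sum by $C_r\ell\|Q^{1/2}\|_{L^r}$. The same bound applied to $\phi^2$ gives
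$$\|Q\|_{L^r}\le EQ+C_r\ell\,\big\|\max_i|\phi(\xi_i)|\big\|_{L^{2r}}\|Q\|_{L^r}^{1/2}.$$
Hence $Q\prec EQ+a_n^2$, which proves (b).

For (c), the replacement changes the relevant joint law by at most $3\beta(\ell)$ in total variation. ∎

From now on, $x\in\mathcal S$ and $z\in\mathcal S\times\mathcal U$. Write $i\sim x$ if $|X_i-x|\le Ch$ and $U_i\in\mathcal U^+$. Write $i\sim u$ if $|U_{i,j}-u_j|\le Cb_j$ for all $j\ne s$, and $i\sim z$ if both relations hold. The constant $C$ is large enough to cover the kernel supports.

The moment condition gives $\bar\epsilon=O(\tau/n)$ and $E\zeta_i^2=1+O(\tau^2/n)$. Also $\tau^2\le n^{1/2}\le nh$ for large $n$. Lemma 1(b) now gives
$$\#\{i\sim z\}\prec m,\quad \sum_{j\sim u}w_j\prec nB,\quad \sum_{i\sim x}(1+\zeta_i^2)\prec nh,\quad \nu_n[x-Ch,x+Ch]\prec h,\tag{5.1}$$
and $\bar w-1\prec n^{-1/2}$. Moreover $\rho_i(z)\prec\delta$ for $i\sim z$. Define
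$$\hat\lambda(x,v)=\frac1{nB}\sum_jw_jL\Big(\frac{v-U_j}{\mathbf b}\Big)\Psi(\hat M(x,U_j)),$$
$$\lambda(x,v)=\frac1B\int L\Big(\frac{v-u}{\mathbf b}\Big)\Psi(M(x,u))\pi(u)\,du .$$
The function $\lambda$ is bounded and is Lipschitz in $x$, uniformly in $n$ and $v$.

**Lemma 2.** *For $I$ empty or a window,*
$$\hat M^I-M\prec\delta,\tag{5.2}$$
$$\hat\lambda^I-\lambda\prec\delta,\tag{5.3}$$
$$n^{-1}\sum_jw_j|\hat S(x,U_j)|^2\prec\delta^2.\tag{5.4}$$

**Proof.** We have $E\hat M=M+O(h+b)$, and $\hat M-E\hat M\prec m^{-1/2}$ by Lemma 1(b). Deletion costs $\prec m^{-1}$. This proves (5.2).

In $\hat\lambda^I$, replacing $\hat M^I$ by $M$ costs $\prec\delta$ by (5.1). The resulting sum is within $\prec(nB)^{-1/2}$ of $\lambda$ by Lemma 1(b). This proves (5.3).

For (5.4), split $\zeta_i$ according to whether $|\zeta_i|\le m^{1/2}$. The small part has mean $O(m^{-1/2})$, so it contributes $\prec m^{-1/2}$ to $\hat S(z)$ by Lemma 1(b). The number of $i\sim z$ with $|\zeta_i|>m^{1/2}$ has bounded expectation, so it is $\prec1$. Consequently
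$$|\hat S(z)|^2\prec\delta^2+m^{-2}\sum_{i\sim z}\zeta_i^2 .$$
Average over $z=(x,U_j)$ and interchange the sums. By (5.1), the last term contributes $\prec n^{-1}m^{-2}(nB)(nh)=m^{-1}$. ∎

By (5.4), $\|\mu_n\|_\infty\prec\delta$. With probability tending to one, $\max|\epsilon_i|\le\tau$ and $\Psi(\hat M)=\mathbf e_0^\top\hat M^{-1}$ throughout $\mathcal S\times\mathcal U$. On that event $Y_i-\sigma_i\zeta_i-\rho_i$ is a fixed linear form in $\mathbf q_i$, with first coefficient $f_s(x)$. Hence $\hat f_s-f_s=e/\bar w$.

We now separate the linear part of $e$. Put
$$G_i(x)=\frac{\sigma_i}{nh}K\Big(\frac{X_i-x}h\Big)\lambda(x,U_i)\mathbf q_i,\qquad N=\sum_i\zeta_iG_i,\qquad R=e-\mu_n-N .$$
Both $N$ and $R$ have mean zero. Deletion leaves the nonrandom function $\mu_n$ unchanged. The next lemma is the central step.

**Lemma 3.** *For $(A,\varrho)=(N,1)$ and for $(A,\varrho)=(R,\delta)$,*
$$\sum_i|A(x)-A^{I_i}(x)|^2\prec\frac{\varrho^2}{nh},\qquad \sum_i\Big(\int|A-A^{I_i}|\,d\nu_n\Big)^2\prec\frac{\varrho^2}n .\tag{5.5}$$
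*Consequently $A$ and $A^{I_i}$ are $\prec\varrho(nh)^{-1/2}$. Also $e-e^I\prec\tau/(nh)$ for every window $I$.*

**Proof.** With $\hat M$ and $\hat S$ evaluated at $(x,U_j)$,
$$e-e^I=\frac1n\sum_{j\in I}w_j\Psi(\hat M)\hat S+\frac1n\sum_{j\notin I}w_j\{\Psi(\hat M)-\Psi(\hat M^I)\}\hat S+\frac1n\sum_{j\notin I}w_j\Psi(\hat M^I)(\hat S-\hat S^I).$$
The part of the last sum containing the $\zeta_l$ is exactly $N-N^I$ with $\lambda$ replaced by $\hat\lambda^I$. Use (5.3) there, and use the Lipschitz property of $\Psi$ in the middle sum. This gives $R-R^I\prec\sum_{l\in I}(A_l+A_l')$, where
$$A_l=\frac{w_l}n|\hat S(x,U_l)|,\qquad A_l'=\frac{1(l\sim x)}{nh}\Big\{\delta(1+|\zeta_l|)+\frac1{nB}\sum_{j:\,l\sim U_j}w_j|\hat S(x,U_j)|\Big\}.$$
By (5.4), $\sum A_l^2\prec\delta^2/n$. By the Cauchy–Schwarz inequality and (5.1),
$$\sum_lA_l'^2\prec\frac{\delta^2}{nh}+\frac1{(nh)^2\,nB}\sum_jw_j|\hat S(x,U_j)|^2\,\#\{l\sim(x,U_j)\}\prec\frac{\delta^2}{nh}.$$
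Each index lies in at most $\ell$ of the windows $I_i$, so the first bound in (5.5) follows. The second follows by Cauchy–Schwarz in $x$, because $A_l'$ is supported on a set of $\nu_n$-measure $\prec h$.

For $N$, apply the same argument to $\zeta_lG_l\prec(nh)^{-1}|\zeta_l|1(l\sim x)$. Lemma 1(a) then bounds $A$, and (5.5) bounds $A^{I_i}$. The last assertion follows from the same estimates, since $\zeta_l\prec\tau$ and $\hat S\prec\tau$. ∎

**Lemma 4.** *There is an asymptotically $N(0,1)$ variable $Z_n$, with $E(Z_n\mid X_1)=0$, such that*
$$\|N\|_n^2-E\|N\|^2-\gamma^{1/2}s_n^2Z_n\prec h^{1/8}s_n^2 .$$

**Proof.** We first replace $\nu_n$ by $\nu$. Cover $\mathcal S$ by $O(1/t)$ disjoint intervals of length $t=h^{7/4}$. By Lemma 1(b), the oscillation of $N$ on each is $\prec(t/h)(nh)^{-1/2}$, and its two measures differ by $\prec(t/n)^{1/2}$. Since $nh^3\to\infty$,
$$\|N\|_n^2-\|N\|^2\prec(nh)^{-1}\{t/h+(nt)^{-1/2}\}\prec h^{1/8}s_n^2 .$$

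Put $N_k=\sum_{i\le k}\zeta_iG_i$ and $D_k=\langle G_k,N_{k-1}\rangle$. Then
$$\|N\|^2=\sum_k\zeta_k^2\|G_k\|^2+2\sum_k\zeta_kD_k .$$
The first sum has mean $E\|N\|^2$ and fluctuation $\prec n^{-3/2}h^{-1}$, by Lemma 1(b). Define $Z_n=2\gamma^{-1/2}s_n^{-2}\sum\zeta_kD_k$. By (C3), its terms are martingale differences and $E(Z_n\mid X_1)=0$.

A martingale array is asymptotically $N(0,1)$ if its conditional variances sum to $1+o_p(1)$ and its fourth moments sum to $o(1)$ (Hall and Heyde (1980, Corollary 3.1)). Lemma 1(b) gives $N_k\prec(nh)^{-1/2}$. Together with (5.1), this yields
$$D_k\prec n^{-3/2}h^{-1/2},\qquad \langle G_k,G_l\rangle\prec n^{-2}h^{-1},\qquad \sum_k|\langle G_k,G_l\rangle|\prec n^{-1}.$$
Thus the fourth moments sum to $\prec n^{-1}$. It remains to show that $F=\sum D_k^2$ equals $s_n^4\{\gamma/4+o_p(1)\}$.

The last display gives
$$F-F^{I_i}\prec n^{-3}h^{-1}+n^{-5/2}h^{-1/2}\sum_{l\in I_i}|\zeta_l| .$$
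Since $\sum\zeta_l^2\prec n$, Lemma 1(a) yields $F-EF\prec h^{1/2}s_n^4$.

To find $EF$, replace $N_{k-1}$ by $N_{k-\ell}$ in $D_k$. This changes $F$ by $\prec\tau(nh)^{-1/2}s_n^4$, and $\tau(nh)^{-1/2}=O(n^{-1/12})$. Put $\Sigma_n(x,x')=n^2hE\{G_1(x)G_1(x')\}$. Lemma 1(c) and the orthogonality of martingale differences give
$$EF=\frac{1+o(1)}{2n^2h^2}\iint\Sigma_n(x,x')^2\,\nu(dx)\nu(dx')+o(s_n^4).$$
A change of variable shows that $\Sigma_n(x,x+hv)$ equals
$$\iiint K(y)K(y-v)\{\lambda(x,u)\mathbf q(y,t)\}\{\lambda(x+hv,u)\mathbf q(y-v,t)\}(\sigma^2\psi)(x+hy,u,t)\,dy\,du\,dt .$$
Now $\lambda(x,\cdot)$ is the convolution of $\pi\Psi(M(x,\cdot))$ with an approximate identity. It converges to that function in $L^1$, uniformly in $x$, with error $O(b)$ under (C6). Therefore, uniformly for $x,x+hv\in\mathcal S$,
$$\Sigma_n(x,x+hv)-\Sigma(x,v)=o(1),\quad\text{and this is }O(h+b)\text{ under (C6).}\tag{5.6}$$
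Both functions are bounded and vanish for large $|v|$. Translation is continuous at $w_s\varphi_s$ in $L^2$, so $EF=s_n^4\{\gamma/4+o(1)\}$. ∎

**Proof of Theorem 1.** Put $W=e-\mu_n=N+R$. For any two functions $A,A'$ considered here, deleting $I$ changes $\langle A,A'\rangle_n$ by at most
$$\frac{C\ell}n\|A^I\|_\infty\|A'^I\|_\infty+\|A'\|_\infty\int|A-A^I|\,d\nu_n+\|A^I\|_\infty\int|A'-A'^I|\,d\nu_n .\tag{5.7}$$
Take $A=R$ and $A'=2N+R$. By Lemmas 3 and 1(a), $\|W\|_n^2-\|N\|_n^2$ differs from its mean by $\prec\delta s_n^2$. Lemma 4 then gives
$$\|W\|_n^2=v_n+\gamma^{1/2}s_n^2Z_n+o_p(s_n^2).\tag{5.8}$$

Next let $\phi$ be nonrandom with $\|\phi\|_\infty\le1$. The same argument shows that $\langle\phi,W\rangle_n$ differs from its mean by $\prec n^{-1/2}$. To bound that mean, replace $W(X_k)$ by $W^{J_k}(X_k)$ and apply Lemma 1(c). Since $EW(x)=0$ and $W-W^{J_k}\prec\tau/(nh)$, the mean is $\prec\tau/(nh)$. Now $n^{-1/2}=h^{1/4}s_n$ and $\tau/(nh)=O(\tau n^{-1/4}s_n)$. Both $h$ and $\tau n^{-1/4}$ decrease as powers of $n$, so
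$$\langle\phi,W\rangle_n=o_p(s_n).\tag{5.9}$$

It remains to minimize over $\theta$. Put $\hat e=\hat f_s-f_s$ and $\Delta=\|\hat e\|_n$, so that $\Delta=o_p(1)$. A minimizer $\hat\theta$ satisfies $\|g(\cdot,\hat\theta)-f_s\|_n\le2\Delta$. The ergodic theorem holds uniformly over a compact family that is continuous in $\theta$ and has an integrable envelope. Hence $\hat\theta\to\theta_0$ in probability by (C1).

Near $\theta_0$ we have $g(\cdot,\theta_0+t)-f_s=\dot g^\top t+O(|t|^2)$. Also $\Gamma_n=\int\dot g\dot g^\top d\nu_n\to\Gamma$ in probability. Thus both $\hat\theta-\theta_0$ and the minimizer of $\|\hat e-\dot g^\top t\|_n$ are $O_p(\Delta)$. Evaluating each criterion at the minimizer of the other gives
$$V_n=\|\hat e\|_n^2-\langle\hat e,\dot g\rangle_n^\top\Gamma_n^{-1}\langle\hat e,\dot g\rangle_n+O_p(\Delta^3).$$

Put $u_n=\|\mu_n\|_\infty+s_n$. We have $\mu_n\prec\delta$, $W\prec(nh)^{-1/2}$, and $nh^2\ge n^{1/3}$ for large $n$. Hence $\Delta^3=o_p(u_n^2)$, and replacing $\hat e$ by $e$ also costs $o_p(u_n^2)$. By (5.8), (5.9), and Lemma 1(b),
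$$\|e\|_n^2=\|\mu_n\|^2+v_n+\gamma^{1/2}s_n^2Z_n+o_p(u_n^2),\qquad \langle e,\dot g\rangle_n=\langle\mu_n,\dot g\rangle+o_p(u_n).$$
Substitution proves the theorem. ∎

### 5.3. Proof of Theorem 2

Only the nonrandom centering remains to be evaluated. Put $S(z)=E\hat S(z)=(hB)^{-1}E(k_1\mathbf q_1\rho_1)$.

**Lemma 5.** *Under* (C1)–(C7),
$$v_n-\frac{c_2}{nh}\prec\frac{\delta+h^{5/8}}{nh},\tag{5.10}$$
$$\mu_n(x)-\int\Psi(M(x,u))S(x,u)\pi(u)\,du\prec\delta\|S\|_\infty+\frac{h^{p+1}+b^2}m+\frac\tau{nh}.\tag{5.11}$$

**Proof.** Lemma 3 gives $\|W\|_n^2-\|N\|_n^2\prec\delta/(nh)$. Also
$$E\|N\|^2=\frac{E\zeta_1^2}{nh}\int\Sigma_n(x,x)\,\nu(dx).$$
Taking expectations in Lemma 4 and using (5.6) proves (5.10).

For (5.11), write $e(x)=\sum_ie_i$, where
$$e_i=\frac1{nm}\sum_jw_jk_i(x,U_j)\Psi(\hat M(x,U_j))\mathbf q_i\{\sigma_i\zeta_i+\rho_i(x,U_j)\}.$$
Delete $J_i\setminus\{i\}$ from $\hat M$ and from the sum over $j$. By (5.1), this changes $e_i$ by $\prec\tau/(nmh)$. There is no change unless $i\sim x$ and $l\sim U_i$ for some deleted $l$. By (C7), that event has probability $O(\ell hB)$. Hölder's inequality bounds the total change in $\sum Ee_i$ by $\prec\tau/(nh)$.

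By Lemma 1(c), we may now take $\xi_i$ to be independent of the remaining observations. The term containing $\zeta_i$ then has mean zero. The terms with $j=i$ contribute $\prec(h^{p+1}+\tau/n)/m$ in total, since $\rho_i(x,U_i)$ contains no $f_j$ with $j\ne s$.

For the other terms, condition on the remaining observations. This fixes $z=(x,U_j)$ and $A=\hat M^{J_i}(z)$. We claim that, integrating over $\xi_i$ only,
$$\frac1{hB}E\big\{\Psi(A+m^{-1}k_i\mathbf q_i\mathbf q_i^\top)k_i\mathbf q_i\rho_i\big\}=\Psi(A)S(z)+O\Big(\frac{h^{p+1}+b^2+\tau/n}m\Big).$$
Substitute $X_i=x+hy$ and $U_i=u+\mathbf bv$, the last product being coordinatewise. The factor $\{\Psi(A+m^{-1}k_i\mathbf q_i\mathbf q_i^\top)-\Psi(A)\}k_i\mathbf q_i$ is $O(|t|^3/m)$ and is even in $v$. By (C6),
$$\rho_i\psi=\psi(x+hy,u,t)\sum_{j\ne s}t_jf_j'(u_j)b_jv_j+O\{(h^{p+1}+b^2+\tau/n)(|t|+\tilde\sigma)\tilde\varphi\}.$$
The first term is odd in $v$, which proves the claim.

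Finally, replace $A$ by $M(z)$ using (5.2), and sum over $i$ and $j\notin J_i$. The omitted fraction of pairs is $O(\ell/n)\prec\delta$. This gives (5.11). ∎

**Proof of Theorem 2.** For $j\ne s$, expand the product of $\Omega(x+hy,u+\mathbf bv)$ and $f_j(u_j+b_jv_j)-f_j(u_j)$ in $v$. It is a polynomial of degree below $q$, without constant term, plus $O(b^q)$. The kernel $L$ annihilates this polynomial. Taylor expansion of $f_s$ therefore gives, uniformly,
$$S(z)=\frac{h^{p+1}f_s^{(p+1)}(x)}{(p+1)!}\iint y^{p+1}t_sK(y)\mathbf q(y,t)\psi(z,t)\,dy\,dt+o(h^{p+1})+O(b^q+\tau/n).$$
The entries of $\mathbf q$ have degree at most $p$ in $y$, so $y^{p+1}$ may be replaced by $P(y)$. Now $P(y)t_s$ is a linear form in $\mathbf q(y,t)$ with first coefficient $P(0)$. Hence
$$\mathbf e_0^\top M(z)^{-1}\iint y^{p+1}t_sK(y)\mathbf q(y,t)\psi(z,t)\,dy\,dt=P(0).\tag{5.12}$$

Since $\int\pi=1$, Lemma 5 and (3.1) give
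$$\|\mu_n-h^{p+1}\kappa\|_\infty=o(r_n^{1/2}),\qquad v_n=\frac{c_2}{nh}+o(r_n).$$
Theorem 1 now yields (3.2).

For the last assertion, note that $n^{-1/2}h^{p+1}=h^{1/4}h^{p+1}s_n\le h^{1/4}r_n$. The additional term is thus $o_p(r_n)$. Take $Z_n'=\Phi^{-1}(F_X(X_1))$, where $\Phi$ and $F_X$ are the distribution functions of $N(0,1)$ and of $X$. This variable is standard normal, and it is uncorrelated with $Z_n$ by Lemma 4. ∎
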